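# AN ELEMENTARY PROOF OF KOJIMA'S THEOREM ON STRONGLY STABLE STATIONARY SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a stationary solution to a nonlinear program with $C^2$ data at which the active constraint gradients are linearly independent. Kojima proved that it is strongly stable if and only if the piecewise smooth map expressing the Kuhn-Tucker condition is locally nonsingular. He also showed that this amounts to a sign condition on finitely many determinants, and that it is enough to test quadratic perturbations of the objective together with constant perturbations of the constraints. We prove all of these equivalences by linear algebra and ordinary calculus. The proof uses no degree theory, invariance of domain, complementarity theory or nonsmooth inverse function theorem.

AMS Subject Classification - 90C30, 90C31

Key Words - Nonlinear Program, Strong Stability, Kuhn-Tucker Condition, Local Nonsingularity

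## SIGNIFICANCE AND EXPLANATION

Kojima's theorem tells when a solution of the first-order conditions, with independent active constraint gradients, survives small errors in the data and stays locally unique. The difficulty comes from inequalities which are active but have zero multipliers, since a perturbation can switch each of them on or off.

We attach a number between 0 and 1 to each such inequality and obtain a family of matrices. If all of them are nonsingular, minimizing a sum of squares produces the perturbed solution. If one is singular, its null vector produces a nearby program with two solutions.

## 1. INTRODUCTION.

We write $\|\cdot\|$ for the $\ell_\infty$ norm and $|\cdot|$ for the Euclidean norm, and use the same symbols for the induced matrix norms. $B_\delta(x)$ is the closed $\ell_\infty$ ball with center $x$ and radius $\delta$, and $E$ is an identity matrix. We put $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$, componentwise for vectors, so that $a=a^++a^-$.

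Let $\mathcal F$ consist of all $C^2$ maps $f=(f_0,\dots,f_m):R^n\to R^{1+m}$. Each $f\in\mathcal F$ gives a program

$$\mathrm P(f)\qquad \text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)=0\ \ (1\le i\le \ell),\quad f_j(x)\le 0\ \ (\ell<j\le m).$$

A feasible $x$ is a *stationary solution* if some multiplier $\lambda\in R^m$ satisfies

$$\Gamma_f(x,\lambda):=\nabla f_0(x)+\sum_{i=1}^m\lambda_i\nabla f_i(x)=0,\qquad \lambda_j\ge0,\quad \lambda_jf_j(x)=0\quad(j>\ell).\tag{1-1}$$

Define

$$\Pi(x,y)=(x,y_1,\dots,y_\ell,y_{\ell+1}^+,\dots,y_m^+),\qquad \Phi_f(x,\lambda)=(\Gamma_f(x,\lambda),-f_1(x),\dots,-f_m(x)).$$

The map $\Phi_f$ is $C^1$ and depends linearly on $f$. Kojima's map is

$$F_f(z)=\Phi_f(\Pi z)+z-\Pi z,\qquad z=(x,y)\in R^{n+m}.\tag{1-2}$$

Its zeros are called *stationary points*. They correspond to the pairs $(x,\lambda)$ above through $(x,\lambda)=\Pi(x,y)$ and $y_i=\lambda_i+f_i(x)$.

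From now on we fix $f$ and a stationary point $z^*=(x^*,y^*)$, and write $F=F_f$ and $\Pi z^*=(x^*,\lambda^*)$. The constraint qualification is the following.

**Condition 1.1.** The gradients $\nabla f_i(x^*)$ with $1\le i\le m$ and $f_i(x^*)=0$ are linearly independent.

For $g\in\mathcal F$, let $\mathrm{norm}(g,U)$ be the supremum of $|g_i(x)|$, $\|\nabla g_i(x)\|$ and $\|\nabla^2g_i(x)\|$ over $x\in U$ and $0\le i\le m$.

**Definition** (Kojima [9]). Let $\mathcal F'\subset\mathcal F$. We call $x^*$ *strongly stable with respect to* $\mathcal F'$ if there is a $\delta^*>0$ with the following property. To each $\delta\in(0,\delta^*]$ there corresponds an $\alpha>0$ such that, for all $g\in\mathcal F'$ with $\mathrm{norm}(g,B_{\delta^*}(x^*))\le\alpha$, the program $\mathrm P(f+g)$ has exactly one stationary solution in $B_{\delta^*}(x^*)$, and this solution lies in $B_\delta(x^*)$.

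Besides $\mathcal F$ itself, we consider the class $\mathcal F^*$ of maps $g$ with

$$g_0(x)=\tfrac12x^TDx+c^Tx\quad(D\text{ symmetric}),\qquad g_i(x)=d_i\quad(1\le i\le m).$$

The main theorem of [9] (Theorems 4.1, 4.2 and Corollary 4.3 there) says that, under Condition 1.1, strong stability with respect to either class is equivalent to local nonsingularity of $F$ at $z^*$. It assumes neither strict complementarity nor that $x^*$ is a local minimum.

Section 2 recalls local nonsingularity and introduces a family of matrices indexed by a cube. Section 3 relates this family to local nonsingularity and to Kojima's two determinant tests. Section 4 proves the main theorem, and Section 5 locates the simplification.

Several routes to the theorem are known. The original one passes through the partition theorem of Samelson, Thrall and Wesler [14], an approximation theorem of Whitehead [15], invariance of domain and degree theory. Robinson [11] obtained stability from an implicit function theorem for generalized equations and the unique solvability of linear complementarity problems with a P-matrix. His condition was related to Kojima's by Jongen, Möbert, Rückmann and Tammer [6]. The treatments closest to ours are two later ones. Jongen, Klatte and Tammer [5] work with Clarke's generalized Jacobian and the associated inversion theory [2]. Klatte and Kummer [7, 8] handle strong stability and strong regularity together, building on Kummer's inverse function theorem [10], whose existence part rests on invariance of domain. The proof below needs none of these results. The deepest theorem it quotes is the classical $C^1$ inverse function theorem.

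The individual devices have precedents. Formula (1-2) presents $F$ as a normal map in the sense of Robinson [12]. Diagonal matrices of difference quotients and vertex tests for determinants are familiar from interval and complementarity problems (Rohn [13], Gabriel and Moré [4], Chen and Xiang [1]). Solving an equation by minimizing its residual is the method of Clarke [2] and of textbook proofs of the smooth inverse function theorem. The arc (4-5) is the usual one from the theory of constraint qualifications [3]. To our recollection, the idea of turning a singular direction into a quadratic perturbation with two solutions occurs in the work of Klatte and Kummer [7, 8], and we claim no priority for it. These attributions, apart from those to [9], have not been checked against the full texts. Our contribution is a short and complete argument in which these devices suffice by themselves.

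## 2. PRELIMINARIES.

Put

$$I_0=\{1,\dots,\ell\}\cup\{j>\ell:y_j^*>0\},\qquad I_1=\{1,\dots,\ell\}\cup\{j>\ell:y^*_j\ge0\}.$$

Then $I_1$ is the set of constraints active at $x^*$, and $\lambda_i^*=0$ for $i\notin I_0$. The letter $I$ always denotes an index set with $I_0\subset I\subset I_1$.

The hyperplanes $y_j=0$ $(j>\ell)$ cut $R^{n+m}$ into closed pieces on which $F$ is $C^1$. The pieces containing $z^*$ are

$$\tau(I)=\{(x,y):y_j\ge0\ \ (j\in I,\ j>\ell),\quad y_j\le0\ \ (j\notin I)\}.$$

Their union is the following neighborhood of $z^*$:

$$\Omega=\{(x,y):y_j\ge0\ \ (j\in I_0,\ j>\ell),\quad y_j\le 0\ \ (j\notin I_1)\}.$$

Let $\mathcal C$ be the cube of $(n+m)\times(n+m)$ matrices $\Theta=\mathrm{diag}(1,\dots,1,\theta_1,\dots,\theta_m)$ with

$$\theta_i=1\ \ (i\in I_0),\qquad 0\le\theta_i\le1\ \ (i\in I_1\setminus I_0),\qquad\theta_i=0\ \ (i\notin I_1).$$

Its vertices are the matrices $\Theta_I$ with $\theta_i=1$ on $I$ and $\theta_i=0$ off $I$. Set

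$$L=\nabla^2f_0(x^*)+\sum_{i=1}^m\lambda_i^*\nabla^2f_i(x^*),\qquad A=[\nabla f_1(x^*),\dots,\nabla f_m(x^*)],$$

$$N=D\Phi_f(x^*,\lambda^*)=\begin{bmatrix}L&A\\-A^T&0\end{bmatrix},\qquad M(\Theta)=N\Theta+E-\Theta .$$

On $\tau(I)$ we have $\Pi z=\Theta_Iz$, so the Jacobian matrix of $F|\tau(I)$ at $z^*$ is $M(\Theta_I)$. As in [9], $F$ is *locally nonsingular at* $z^*$ if the map $\hat F$ given on each $\tau(I)$ by $\hat F(z)=M(\Theta_I)(z-z^*)$ is one-to-one on $\Omega$. A single formula for this map is

$$\hat F(z)=(N-E)(\Pi z-\Pi z^*)+z-z^*.\tag{2-1}$$

Given $\Theta\in\mathcal C$ and $v\in R^m$, we shall twice use the splitting $p_i=\theta_iv_i$, $q_i=(1-\theta_i)v_i$. It satisfies

$$v=p+q,\qquad q_i=0\ \ (i\in I_0),\qquad p_i=0\ \ (i\notin I_1),\qquad p_i^+q_i^-=p_i^-q_i^+=0\ \ (\text{all } i).\tag{2-2}$$

**Lemma 2.1.** Consider the relation

$$\Pi z-\Pi z'=\Theta(z-z').\tag{2-3}$$

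(i) For any $z,z'\in\Omega$, it holds with some $\Theta\in\mathcal C$.

(ii) For any $\Theta\in\mathcal C$ and $w\in R^{n+m}$, it holds with some $z,z'\in\Omega$ such that $z-z'=w$.

*Proof.* (i) On $\Omega$, the map $\Pi$ preserves $x$ and the $y_i$ with $i\in I_0$, and annihilates the $y_i$ with $i\notin I_1$. In each other coordinate it is $a\mapsto a^+$, whose difference quotients lie in $[0,1]$.

(ii) Write $w=(u,v)$, split $v$ as in (2-2), and take

$$z=(x^*+u,\ y^*+p^++q^-),\qquad z'=(x^*,\ y^*-p^--q^+).$$

In both points, the coordinates $y_i^*$ with $i\in I_0$ can only have increased, and those with $i\notin I_1$ can only have decreased. For the remaining $i$ we have $y^*_i=0$, and at most one of the two added terms is nonzero. Hence $z,z'\in\Omega$, $\Pi z=(x^*+u,\lambda^*+p^+)$ and $\Pi z'=(x^*,\lambda^*-p^-)$. Thus $z-z'=w$ and $\Pi z-\Pi z'=(u,p)=\Theta w$. Q.E.D.

## 3. LOCAL NONSINGULARITY OF THE MAP $F$.

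The whole proof is organized around one condition.

**Condition 3.1.** $M(\Theta)$ is nonsingular for every $\Theta\in\mathcal C$.

**Theorem 3.2.** Each of the following is equivalent to Condition 3.1:

(a) $F$ is locally nonsingular at $z^*$.

(b) The numbers $\det M(\Theta_I)$ $(I_0\subset I\subset I_1)$ are all positive or all negative.

*Proof.* By (2-1), the relation (2-3) gives $\hat F(z)-\hat F(z')=M(\Theta)(z-z')$. Hence Condition 3.1 implies (a) by Lemma 2.1(i), and (a) implies Condition 3.1 by Lemma 2.1(ii).

Condition 3.1 implies (b) because $\mathcal C$ is connected. Conversely, each $\theta_i$ enters only one column of $M(\Theta)$, and it does so affinely. So $\det M(\Theta)$ is affine in each $\theta_i$ separately, and takes its extreme values over $\mathcal C$ at vertices. Under (b) it cannot vanish. Q.E.D.

We next express (b) through the Hessian $L$. Let $A_I$ consist of the columns of $A$ indexed by $I$, and let the columns of $Z_I$ be a basis of $\ker A_I^T$. An empty matrix has determinant 1.

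**Theorem 3.3.** Statement (b) is equivalent to:

(c) Condition 1.1 holds, and the numbers $\det Z_I^TLZ_I$ $(I_0\subset I\subset I_1)$ are all positive or all negative.

*Proof.* Expansion along the unit columns belonging to $i\notin I$ gives

$$\det M(\Theta_I)=\det\begin{bmatrix}L&A_I\\-A_I^T&0\end{bmatrix}.$$

If Condition 1.1 fails, this is zero for $I=I_1$, so both (b) and (c) fail.

Otherwise write $Z=Z_I$ and choose $Y$ with $A_I^TY=E$. The square matrix $S=[Z\ \ Y]$ is nonsingular, and congruence by $\mathrm{diag}(S,E)$ yields

$$(\det S)^2\det M(\Theta_I)=\det\begin{bmatrix}Z^TLZ&Z^TLY&0\\Y^TLZ&Y^TLY&E\\0&-E&0\end{bmatrix}=\det Z^TLZ.$$

For the last equality, use the blocks $\pm E$ to eliminate the three blocks containing $Y$, and note that $\det\begin{bmatrix}0&E\\-E&0\end{bmatrix}=1$. Q.E.D.

## 4. MAIN RESULTS.

**Theorem 4.1.** If Condition 3.1 holds, then Condition 1.1 holds and $x^*$ is strongly stable with respect to $\mathcal F$.

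*Proof.* Condition 1.1 follows from Section 3. Since $\mathcal C$ is compact, there is a $\mu>0$ with $|M(\Theta)w|\ge2\mu|w|$ for all $\Theta\in\mathcal C$ and all $w$. As $|\Theta|\le1$, it follows that

$$|(N'\Theta+E-\Theta)w|\ge\mu|w|\qquad\text{whenever }\Theta\in\mathcal C\text{ and }|N'-N|\le\mu.\tag{4-1}$$

*Choice of neighborhoods.* Fix $\rho>0$ such that $B_\rho(z^*)\subset\Omega$ and $|D\Phi_f-N|\le\mu/2$ on $B_\rho(\Pi z^*)$. For $\delta^*\in(0,\rho]$, put

$$U=B_{\delta^*}(x^*)\times B_\rho(y^*),\qquad V=B_{\delta^*}(x^*)\times B_\rho(\lambda^*).$$

The set $V$ is convex and contains $\Pi(U)$. Write $h=f+g$ and $H=F_h$. If $\delta^*$ is small enough, every $g$ with $\mathrm{norm}(g,B_{\delta^*}(x^*))\le\delta^*$ has two properties:

(A) $|D\Phi_h-N|\le\mu$ on $V$.

(B) Every zero $(x,y)$ of $H$ with $x\in B_{\delta^*}(x^*)$ lies in $U$.

Indeed, (A) holds because $|D\Phi_g|$ is at most a fixed multiple of $\delta^*$ on $V$.

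For (B), observe that as $\delta^*\to0$, the values and gradients of $h$ at $x$ tend to those of $f$ at $x^*$, uniformly in $g$ and $x$. So for small $\delta^*$ we have $h_i(x)<0$ for $i\notin I_1$, and the matrix $G=[\nabla h_i(x)]_{i\in I_1}$ has independent columns. With $(x,\lambda)=\Pi(x,y)$, the equation $H(x,y)=0$ then forces

$$\lambda_i=0\ \ (i\notin I_1),\qquad(\lambda_i)_{i\in I_1}=-(G^TG)^{-1}G^T\nabla h_0(x),\qquad y_i=\lambda_i+h_i(x).$$

These expressions are continuous in the values and gradients, and they give $y^*$ for $f$ at $x^*$. This proves (B). Fix such a $\delta^*$.

*Uniqueness.* Let $z,z'\in U$. Take $\Theta$ from Lemma 2.1(i), and let $N'$ be the average of $D\Phi_h$ over the segment from $\Pi z'$ to $\Pi z$. By (1-2),

$$H(z)-H(z')=(N'\Theta+E-\Theta)(z-z').$$

Therefore (A) and (4-1) give

$$|H(z)-H(z')|\ge\mu|z-z'|\qquad(z,z'\in U).\tag{4-2}$$

In view of (B), $\mathrm P(h)$ has at most one stationary solution in $B_{\delta^*}(x^*)$.

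*Existence.* Let $\delta\in(0,\delta^*]$. Since $H(z^*)=\Phi_g(x^*,\lambda^*)$, there is an $\alpha\in(0,\delta^*]$ such that $\mathrm{norm}(g,B_{\delta^*}(x^*))\le\alpha$ implies $|H(z^*)|<\mu\delta/2$. For such $g$, (4-2) gives $|H|>\mu\delta/2$ on the boundary of $B_\delta(z^*)\subset U$. Hence $\frac12|H|^2$ attains its minimum over $B_\delta(z^*)$ at an interior point $z$. Put $r=H(z)$ and $N'=D\Phi_h(\Pi z)$.

Fix a coordinate $k\in\{1,\dots,n+m\}$, with unit vector $e_k$. The $k$-th component of $\Pi$ is a function of $z_k$ alone. Let $a_k$ and $b_k$ be its left and right slopes at $z_k$. The left and right derivatives of $\frac12|H|^2$ in this coordinate are $\varphi_k(a_k)$ and $\varphi_k(b_k)$, where

$$\varphi_k(s)=r^T\big(sN'e_k+(1-s)e_k\big).$$

Minimality gives $\varphi_k(a_k)\le0\le\varphi_k(b_k)$. So $\varphi_k(s_k)=0$ for some $s_k$ in the closed interval between $a_k$ and $b_k$.

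Since $z$ is interior to $\Omega$, the matrix $\Theta=\mathrm{diag}(s_1,\dots,s_{n+m})$ belongs to $\mathcal C$. The equations $\varphi_k(s_k)=0$ say that

$$r^T(N'\Theta+E-\Theta)=0.\tag{4-3}$$

This square matrix is nonsingular by (A) and (4-1), so $r=0$. Thus $\mathrm P(h)$ has a stationary solution in $B_\delta(x^*)$. Q.E.D.

**Theorem 4.2.** Suppose that Condition 1.1 holds and Condition 3.1 fails. Then for all small $t>0$ there are $g^t\in\mathcal F^*$ and $x^t\ne x^*$ such that both $x^*$ and $x^t$ are stationary solutions to $\mathrm P(f+g^t)$. As $t\to0$, the point $x^t$ tends to $x^*$ and all coefficients of $g^t$ tend to zero. In particular, $x^*$ is not strongly stable with respect to $\mathcal F^*$.

*Proof.* Take $\Theta\in\mathcal C$ and a nonzero null vector $(u,v)$ of $M(\Theta)$. With $v=p+q$ as in (2-2), we have

$$Lu+Ap=0,\qquad A^Tu=q.\tag{4-4}$$

If $u$ were zero, then $q=0$ and $Ap=0$. Since $p$ vanishes off $I_1$, Condition 1.1 would give $p=0$, and so $v=0$. Hence $u\ne0$.

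*The second point.* The map $x\mapsto\big((f_i(x))_{i\in I_1},\ Z_{I_1}^T(x-x^*)\big)$ vanishes at $x^*$ and has there the nonsingular Jacobian matrix $J=[A_{I_1}\ \ Z_{I_1}]^T$. Let $x^t$ be the image of $tJu$ under its local $C^1$ inverse. Then

$$x^t=x^*+tu+o(t),\qquad f_i(x^t)=tq_i\quad(i\in I_1).\tag{4-5}$$

*The constraints.* Set $g_i^t=-tq_i^+$ for $1\le i\le m$, and assign multipliers as follows.

| point | multiplier | value of $f_i+g_i^t$ for $i\in I_1$ |
|---|---|---|
| $x^*$ | $\lambda^*-tp^-$ | $-tq_i^+$ |
| $x^t$ | $\lambda^*+tp^+$ | $tq_i^-$ |

Both multipliers are componentwise at least $\lambda^*$, and the listed values are nonpositive. Moreover, (2-2) gives the following at both points.

- For $i\in I_0$, the constraint value is zero.
- For $i\in I_1\setminus I_0$, we have $\lambda^*_i=0$, so the product of multiplier and value is zero.
- For $i\notin I_1$, the multiplier is zero, and the value is negative for small $t$.

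Thus both points are feasible and satisfy the sign and complementarity requirements in (1-1).

*The objective.* It remains to cancel the two gradients

$$a^t=\Gamma_f(x^*,\lambda^*-tp^-)=-tAp^-,\qquad b^t=\Gamma_f(x^t,\lambda^*+tp^+)=t(Lu+Ap^+)+o(t).$$

By (4-4), $a^t-b^t=o(t)$. Any unit vector is carried to any other by a reflection, whose matrix is symmetric and orthogonal. A suitable multiple $D^t$ of a reflection or of $E$ is therefore symmetric and satisfies

$$D^t(x^t-x^*)=a^t-b^t,\qquad|D^t|=\frac{|a^t-b^t|}{|x^t-x^*|}=\frac{o(t)}{t|u|+o(t)}\to0 .$$

Put

$$g_0^t(x)=\tfrac12x^TD^tx-(a^t+D^tx^*)^Tx.$$

Then $\nabla g_0^t(x^*)=-a^t$ and $\nabla g^t_0(x^t)=-b^t$, so both points are stationary solutions to $\mathrm P(f+g^t)$.

All coefficients of $g^t$ tend to zero. Given any $\delta^*>0$ and $\alpha>0$, a small $t$ therefore yields $\mathrm{norm}(g^t,B_{\delta^*}(x^*))\le\alpha$ and two distinct stationary solutions in $B_{\delta^*}(x^*)$. Q.E.D.

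**Corollary 4.3** (Kojima's theorem). Let $f\in\mathcal F$, and let $z^*=(x^*,y^*)$ be a stationary point to $\mathrm P(f)$. The following statements are equivalent:

(a) $F$ is locally nonsingular at $z^*$.

(b) The Jacobian determinants of $F$ at $z^*$, taken on the pieces containing $z^*$, are all positive or all negative.

(c) Condition 1.1 holds, and the numbers $\det Z_I^TLZ_I$ $(I_0\subset I\subset I_1)$ are all positive or all negative.

(d) Condition 1.1 holds, and $x^*$ is strongly stable with respect to $\mathcal F$.

(e) Condition 1.1 holds, and $x^*$ is strongly stable with respect to $\mathcal F^*$.

*Proof.* By Section 3, each of (a), (b) and (c) is equivalent to Condition 3.1. That condition implies (d) by Theorem 4.1. The inclusion $\mathcal F^*\subset\mathcal F$ shows that (d) implies (e). Finally, (e) implies Condition 3.1 by Theorem 4.2. Q.E.D.

## 5. CONCLUDING REMARKS.

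The matrices $M(\Theta)$, $\Theta\in\mathcal C$, make up Clarke's generalized Jacobian of $F$ at $z^*$, so Condition 3.1 is the nonsingularity hypothesis used in [5]. For a general Lipschitz map, the passage in [2] from this hypothesis to invertibility involves Rademacher's theorem, a separation argument and the calculus of generalized gradients. Here all the nonsmoothness lies in $\Pi$, which acts on one coordinate at a time. Uniqueness therefore reduces to the difference quotients of $a\mapsto a^+$. Existence, for which the other routes call on degree theory, invariance of domain or the P-matrix theorem, reduces to choosing each $s_k$ in (4-3) separately by the intermediate value theorem. Necessity is one construction, which covers both a vanishing determinant and determinants of opposite signs.

The known Lipschitz dependence on the data (compare [5, 11]) needs no further work. In the setting of Theorem 4.1, let $z,z'\in U$ be the stationary points belonging to two sufficiently small perturbations $g,g'$. Then (4-2) reads

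$$\mu|z-z'|\le|\Phi_{g-g'}(\Pi z')|.$$

Also, Theorem 4.2 shows that under Condition 1.1, local uniqueness for small perturbations in $\mathcal F^*$ already implies strong stability with respect to $\mathcal F$.

Like the report [9], we characterize strong stability only under Condition 1.1. Its extensions to the Mangasarian-Fromovitz constraint qualification are not treated here.
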